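\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Equilibrium transport beyond the semi-discrete case}
\author{Claude}
\date{Autonomous unpublished manuscript}
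\maketitle

\begin{abstract}
Bayraktar and Han introduced equilibrium transport for bicausal problems with time-inconsistent costs. They proved existence when the marginals are Markov and one of them has finitely many states, and in a second setting under strict quasiconvexity. We prove existence on Polish spaces when one marginal is Markov with transition densities and the other is an arbitrary process. No convexity is assumed, and the costs of the semi-discrete theorem are included. For two arbitrary processes and arbitrary Wasserstein-continuous objectives, we prove existence after each marginal is given independent random labels that do not enter the costs. For continuous objectives of the original form, labels are unnecessary with two periods. With three periods they cannot be omitted, even for smooth costs and marginals that are independent over time.
\end{abstract}

\section{Introduction}

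Optimal transport (OT) compares two probability measures through the cheapest way of coupling them \citep{villani}. When the measures are laws of time series, it is natural to admit only bicausal couplings, which do not look into the future of either series \citep{pflug,lassalle}. With a linear objective, the resulting problem is solved by dynamic programming \citep{backhoff}. An optimizer exists for lower semicontinuous (l.s.c.) costs, with no regularity of the marginals \citep[Proposition 4.3]{krsek}.

Dynamic programming fails for mean-variance criteria, non-exponential discounting, and costs that depend on the current state. In the tradition of \cite{strotz} and \cite{bjork}, \cite{BH} treat such problems as a game among the successive selves of a planner. Each self chooses a coupling of the next transitions, and a subgame perfect solution is called an equilibrium transport. Their Theorem 3.5 gives existence for l.s.c.\ costs when both marginals are Markov and one of them has a \emph{finite} state space. Their Theorem 4.5 gives existence and uniqueness for continuous kernels when the one-step objective is \emph{strictly quasiconvex} on a parametric family of couplings. The latter condition cannot hold on the family of all couplings once both transitions have three points in their supports; see Section \ref{sec:obstacles}. To our knowledge, no general existence theorem has been available for two continuous marginals and unrestricted couplings.

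We remove each of the two restrictions, and show that neither can be removed unconditionally.
\begin{enumerate}[label={(\arabic*)}]
\item Theorem \ref{thm:dom} replaces finiteness by the existence of transition densities for one marginal, with respect to any reference measure. The other marginal need not be Markov or have densities. The costs need not be separable, and they are only Borel in the second process. With counting measures as the reference, one recovers the semi-discrete existence theorem. Corollary \ref{cor:two} covers two-period problems with arbitrary marginals.

\item Theorem \ref{thm:rand} treats two arbitrary non-Markovian marginals with Borel kernels. The objective is any continuous function of the history and of the law of the future. An equilibrium exists once the states of each process carry independent uniform labels that do not enter the objective.

\item Theorem \ref{thm:no} gives a three-period problem with compact state spaces, smooth costs, and linear objectives that has no equilibrium. Thus the densities in (1) and the labels in (2) cannot be dropped. Two simpler examples show that the equilibrium in (1) cannot always be Markov, and that lower semicontinuity alone is insufficient outside the semi-discrete case.
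\end{enumerate}

Both existence proofs first compute sets of continuation laws backward in time, and then select from them forward in time. This scheme is due to the literature on dynamic games \citep{harris,APS,HRR}; see also \cite{simon}. The combination of Lyapunov's theorem with the selection theorem of \cite{mertens} follows \cite{hesun}. Resolving a self's indifference in favor of earlier selves is the recursive approach of \cite{caplin}, and the use of finer Polish topologies in the present problem comes from \cite{BH}.

The existence theorems of \cite{HRR} and \cite{hesun} do not apply here, because they require actions to be observed. A later self sees one draw from the chosen coupling, and not the coupling itself. Indeed, public randomization, which restores existence in those papers, does not help in Theorem \ref{thm:no}. For time-inconsistent control in discrete time, existence results include \cite{jaskiewicz}, \cite{BH23}, \cite{BHWZ}, and \cite{cao}. The particular difficulty in transport is that the control is itself the transition law, and the set of couplings is in general only weakly compact. We meet it in Theorem \ref{thm:dom} by showing that regularity in the state of \emph{one} marginal suffices and propagates backward. In Theorem \ref{thm:rand}, we certify optimality by countably many Kantorovich potentials and store their weak limits in the labels.

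Section \ref{sec:eq} recalls the equilibrium concept. Sections \ref{sec:dom} and \ref{sec:rand} state the existence theorems, and Section \ref{sec:ex} contains the examples. The existence proofs are in Appendix \ref{sec:proofs}.

\subsection{Notation and measurability}

Fix a finite horizon $T$. For $t=1,\dots,T$, let $\cX_t$ and $\cY_t$ be nonempty Polish spaces. Put $\cZ_t=\cX_t\times\cY_t$ and $z_t=(x_t,y_t)$. We write $z_{s:t}\in\cZ_{s:t}$ for a segment of a path. The spaces at time $0$ and all empty products are singletons.

The set $\cP(\cS)$ of probability measures on a Polish space $\cS$ carries the weak topology. Let $\cM_t=\cP(\cZ_{t+1:T})$, so that $\cM_T$ is a singleton. The symbol $\times$ denotes the product of measures, $\otimes$ the concatenation of a measure with a kernel, and $\|\cdot\|$ the total variation norm. The uniform law on $[0,1]$ is $\Leb$. If the coordinates of a probability measure $\lambda$ include $z\in\cZ_{t+1}$ and $Q\in\cM_{t+1}$, its \emph{barycenter} is
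\[
\beta(\lambda):=\int(\delta_z\times Q)\,d\lambda\in\cM_t .
\]
We use the following standard facts about Polish spaces $\cS$, $\cS'$, and $\Omega$.
\begin{enumerate}[label={(F\arabic*)}]
\item Countably many Borel maps from $\cS$ to separable metric spaces become continuous under a suitable finer Polish topology. The Borel sets of $\cS$ and of $\cP(\cS)$ are unchanged \citep[Theorems 13.11 and 17.24]{kechris}.

\item Let $B\subset\cS\times\cS'$ be Borel. If all sections $B(s)$ are compact, then the projection of $B$ on $\cS$ is Borel, and $B$ has a Borel selection on it. A Borel selection also exists if all sections have full measure under a fixed probability measure on $\cS'$ \citep[Theorem 18.18 and Corollary 18.7]{kechris}.

\item For Borel $f\ge0$, the map $(s,\lambda)\mapsto\int f(s,\cdot)\,d\lambda$ is Borel \citep[Theorem 17.25]{kechris}. A Borel family $(\lambda_\omega)_{\omega\in\Omega}$ in $\cP(\cS\times\cS')$, with first marginals $\gamma_\omega$, has a jointly Borel disintegration. There is also a Borel map $\kappa$ such that $(s,\kappa(\omega,s,u))$ has law $\lambda_\omega$ under $\gamma_\omega\times\Leb$, for every $\omega$ \citep[Chapters 3 and 4]{kallenberg}.

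\item The map $\beta$ is continuous. A family in $\cP(\cZ_{t+1}\times\cM_{t+1})$ is tight if its barycenters are tight, because laws of random probability measures are tight when their mean measures are \citep[proof of Proposition 2.2]{sznitman}.
\end{enumerate}

\subsection{Bicausal transport}

The marginals $\mu$ and $\nu$ are specified by Borel kernels $\mu_t(x_{1:t})\in\cP(\cX_{t+1})$ and $\nu_t(y_{1:t})\in\cP(\cY_{t+1})$, for $t=0,\dots,T-1$. Concatenating them from time $t$ onward gives the laws $\mu^t(x_{1:t})$ and $\nu^t(y_{1:t})$ of the two futures. With $\Pi$ denoting the set of couplings, put
\[
\Pi_t(z_{1:t}):=\Pi\big(\mu_t(x_{1:t}),\nu_t(y_{1:t})\big),\qquad
\Pi^t(z_{1:t}):=\Pi\big(\mu^t(x_{1:t}),\nu^t(y_{1:t})\big)\subset\cM_t ,
\]
and $\Pi^T:=\cM_T$. These sets are compact, and couplings of tight families form a tight family \citep[Lemma 4.4]{villani}.

A \emph{strategy} $\pi=(\pi_0,\dots,\pi_{T-1})$ consists of Borel kernels with $\pi_t(z_{1:t})\in\Pi_t(z_{1:t})$ for every history. The law of the future under $\pi$ is given recursively by
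\[
P^\pi_t(z_{1:t})=\pi_t(z_{1:t})\otimes P^\pi_{t+1}(z_{1:t},\cdot)\in\Pi^t(z_{1:t}).
\]
The bicausal couplings of $\mu$ and $\nu$ are exactly the measures $P^\pi_0$ \citep[Proposition 5.1]{backhoff}.

\section{Equilibrium transport}\label{sec:eq}

\subsection{Definition}

At the history $z_{1:t}$, self $t$ assigns a cost $J_t(z_{1:t};P)$ to a law $P\in\Pi^t(z_{1:t})$ of the future.

\begin{definition}\label{def:eq}
A strategy $\pi$ is an equilibrium transport if, for every $t<T$, every history $z_{1:t}$, and every $\gamma\in\Pi_t(z_{1:t})$,
\begin{equation}\label{eq:eq}
J_t\big(z_{1:t};P^\pi_t(z_{1:t})\big)\le J_t\big(z_{1:t};\gamma\otimes P^\pi_{t+1}(z_{1:t},\cdot)\big).
\end{equation}
The left side is the equilibrium value function.
\end{definition}

Condition \eqref{eq:eq} is the extended dynamic programming (DP) equation of \cite{BH}, and their existence theorems solve it at every history. Their Definition 2.2 asks for it only almost surely under the plan itself, which leaves the behavior after a deviation largely unrestricted. Our existence results therefore hold in both senses. Our nonexistence results refer to Definition \ref{def:eq}.

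\subsection{Obstacles to backward induction}\label{sec:obstacles}

The objectives in the existence theorems of \cite{BH} have the form
\begin{equation}\label{eq:BHobj}
J_t(z_{1:t};P)=\int c_t(z_{1:T})\,P(dz_{t+1:T})+G\Big(z_t,\int h(z_{1:T})\,P(dz_{t+1:T})\Big).
\end{equation}
If a later self has several optimal couplings, then $P^\pi_{t+1}$ is in general only Borel. Self $t$ then faces a transport problem with a Borel cost, which may have no minimizer.

Strict quasiconvexity excludes such ties, but it requires a small family of couplings. For \eqref{eq:BHobj}, the right side of \eqref{eq:eq} depends on $\gamma$ through two integrals. When they are finite, both are constant along some segment of any convex set of dimension at least three. If both transitions have at least three points in their supports, then $\Pi_t(z_{1:t})$ has dimension at least four. A general theory must therefore allow ties and decide how to break them.

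\section{The case of one dominated Markovian marginal}\label{sec:dom}

\begin{assumption}\label{a:dom}
For each $t\in\{0,\dots,T-1\}$,
\begin{enumerate}[label={(\arabic*)}]
\item $\mu_t(x_{1:t})=\mu_t(x_t)$ depends only on $x_t$;
\item there is a $\sigma$-finite measure $\rho_{t+1}$ on $\cX_{t+1}$ with $\mu_t(x_t)\ll\rho_{t+1}$ for all $x_t$.
\end{enumerate}
\end{assumption}

The densities need not be bounded or continuous, and $\rho_{t+1}$ may have both an atomic and a diffuse part. Nothing is assumed about $\nu$. Call $s_t=(x_t,y_{1:t})$ the \emph{state} at time $t$. The sets $\Pi_t$ and $\Pi^t$ depend on the history only through $s_t$. We consider the objective
\begin{equation}\label{eq:obj}
J_t(s_t;P)=\Phi_t\Big(x_t,y_{1:t},\int h_t(x_{t:T},y_{1:T})\,P(dz_{t+1:T})\Big),\qquad h_t=(h^1_t,\dots,h^m_t).
\end{equation}
It may depend on the whole path of $y$, and on the present and future of $x$.

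An \emph{envelope} at time $t$ is a function $w_t=a_t(x_{t:T})+b_t(y_{1:T})$, where $a_t$ is continuous, $b_t$ is Borel, both take values in $[0,\infty)$, and the integrals
\[
\bar a_t(x_t):=\int a_t(x_t,\cdot)\,d\mu^t(x_t),\qquad \bar b_t(y_{1:t}):=\int b_t(y_{1:t},\cdot)\,d\nu^t(y_{1:t})
\]
are finite everywhere.

\begin{assumption}\label{a:obj}
For each $t\in\{0,\dots,T-1\}$, the functions $h^i_t$ and $\Phi_t$ are Borel with values in $(-\infty,\infty]$. There are an envelope $w_t$ and a set $I_t\subset\{1,\dots,m\}$ such that the following hold for every fixed $y_{1:T}$.
\begin{enumerate}[label={(\arabic*)}]
\item For $i\in I_t$, $h^i_t$ is l.s.c.\ in $x_{t:T}$ and $h^i_t\ge-w_t$. For $i\notin I_t$, $h^i_t$ is continuous in $x_{t:T}$ and $|h^i_t|\le w_t$.
\item $\Phi_t(x_t,y_{1:t},v)$ is l.s.c.\ in $(x_t,v)$, and nondecreasing in $v_i$ for $i\in I_t$. Here $v_i$ ranges over $(-\infty,\infty]$ for $i\in I_t$, and over $\R$ otherwise.
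\item If $\cX_t$ is uncountable, then $|h^i_t|\le w_t$ for all $i$, $h_t$ is continuous in the single variable $x_t$, and $\Phi_t$ is continuous in $(x_t,v)\in\cX_t\times\R^m$.
\end{enumerate}
\end{assumption}

The hypotheses of \citet[Theorem 3.5]{BH} are a special case. Take counting measures for $\rho_t$, a constant envelope, and $I_t=\{1,2\}$. In the notation of \eqref{eq:BHobj}, take $h_t=(c_t,h)$ and $\Phi_t=v_1+G(z_t,v_2)$, where $G(z_t,\infty):=\sup_vG(z_t,v)$. Condition (3) is void. Their Lemma 3.3 corresponds to $I_t=\emptyset$.

We replace the extended DP equation by a recursion for sets $F_t(s_t)\subset\cM_t$. In it, self $t$ chooses a coupling and also breaks the ties of self $t+1$. She may do so at random, except at the atoms of her coupling. Accordingly, call $\lambda\in\cP(\cZ_{t+1}\times\cM_{t+1})$ \emph{pure on atoms} if $\lambda(\{z\}\times\cdot)$ is a multiple of a Dirac mass for every $z$.

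Set $F_T\equiv\cM_T$. Given $F_{t+1}$, let $\Lambda_t(s_t)$ be the set of probability measures $\lambda(dz_{t+1},dQ)$ such that
\begin{itemize}
\item[(a)] the law of $z_{t+1}$ belongs to $\Pi_t(s_t)$;
\item[(b)] $Q\in F_{t+1}(x_{t+1},y_{1:t+1})$ almost surely;
\item[(c)] $\lambda$ is pure on atoms.
\end{itemize}
Then define
\begin{equation}\label{eq:rec}
\begin{aligned}
V_t(s_t)&:=\inf_{\lambda\in\Lambda_t(s_t)}J_t\big(s_t;\beta(\lambda)\big),\\
F_t(s_t)&:=\big\{\beta(\lambda):\lambda\in\Lambda_t(s_t)\text{ attains this infimum}\big\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:dom}
Suppose Assumptions \ref{a:dom} and \ref{a:obj} hold. Then
\begin{itemize}
\item[(a)] the infimum in \eqref{eq:rec} is attained for all $t$ and $s_t$, and $V_t$ is Borel;
\item[(b)] there is an equilibrium transport $\pi$ with $P^\pi_t(z_{1:t})\in F_t(s_t)$ at every history, so that its value function is $V_t$.
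\end{itemize}
If $I_{T-1}=\emptyset$, then Assumption \ref{a:dom}(2) is not needed for $t=T-1$.
\end{theorem}

The proof, in Appendix \ref{sec:pf_dom}, rests on the following observation. When $y_{1:t}$ is fixed and only $x_t$ moves, the second marginal of the next coupling does not move. Limits can then be taken with no continuity in $y_{t+1}$, and it suffices to keep $F_t$ closed in the variable $x_t$. Domination provides this, because it makes $\mu_t$ continuous in total variation under a finer Polish topology. The random tie-breaking in \eqref{eq:rec} is removed at the end of the proof, so the equilibrium uses no external randomness.

\begin{remark}
If $\nu_t$, $h_t$, and $\Phi_t$ do not depend on $y_{1:t-1}$, then $V_t$ and $F_t$ are functions of $(x_t,y_t)$. The strategy may still have to depend on the past; see Section \ref{sec:markov}. If in addition all $\cX_t$ are countable, the closedness required in Lemma \ref{lem:back} holds for any Borel selection of $F_t$. The recursion can then be run with single-valued $F_t$, and it yields a Markov equilibrium as in \cite{BH}.
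\end{remark}

When $T=2$, every $\mu$ is Markov, $\mu_0$ dominates itself, and \eqref{eq:obj} allows full path dependence. The last sentence of Theorem \ref{thm:dom} then gives the following.

\begin{corollary}\label{cor:two}
Let $T=2$, and let $\mu$ and $\nu$ have arbitrary Borel kernels. If Assumption \ref{a:obj} holds with $I_1=\emptyset$, then an equilibrium transport exists.
\end{corollary}

\section{The general non-Markovian case with randomized couplings}\label{sec:rand}

Fix $p\in[1,\infty)$ and complete compatible metrics on all $\cX_t$ and $\cY_t$. Products carry the $\ell^p$ sum of the metrics. Let $\cP_p$ be the set of probability measures with finite $p$-th moment, with the Wasserstein distance $W_p$. For bounded metrics, this gives the weak topology on $\cP$.

\begin{assumption}\label{a:gen}
For each $t\in\{0,\dots,T-1\}$,
\begin{enumerate}[label={(\arabic*)}]
\item $\mu^t(x_{1:t})$ and $\nu^t(y_{1:t})$ have finite $p$-th moments at every history;
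\item $J_t:\cZ_{1:t}\times\cP_p(\cZ_{t+1:T})\to\R$ is continuous.
\end{enumerate}
\end{assumption}

This is implied by Assumptions 4.1 and 4.2 of \cite{BH}. Here the kernels are only Borel, no quasiconvexity is imposed, and $J_t$ need not be a function of finitely many integrals.

\begin{definition}\label{def:rand}
The labelled problem has states $(x_t,u_t)\in\cX_t\times[0,1]$ and $(y_t,v_t)\in\cY_t\times[0,1]$, with kernels $\mu_t(x_{1:t})\times\Leb$ and $\nu_t(y_{1:t})\times\Leb$. The cost of self $t$ is $J_t(z_{1:t};P)$, where $P$ is the law of the unlabelled future $z_{t+1:T}$. A randomized equilibrium transport is an equilibrium transport of the labelled problem.
\end{definition}

In a matching market, the labels are lottery numbers that distinguish otherwise identical agents. A deviating self may use any coupling of the labelled transitions.

\begin{theorem}\label{thm:rand}
Suppose Assumption \ref{a:gen} holds. Then a randomized equilibrium transport exists. Under it, the law of $z_{1:T}$ is a bicausal coupling of $\mu$ and $\nu$.
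\end{theorem}

The proof is in Appendix \ref{sec:pf_rand}. To see why labels enter, consider a linear objective. Optimality of a coupling is certified by potentials $\phi(x)$ and $\psi(y)$. Along a convergent sequence of histories, the potentials can oscillate, so their limits are random given $x$ and given $y$. The labels realize this randomness separately on each side. For a nonlinear objective, we use countably many pairs of potentials. Together they confine the outcomes of all deviations to a compact convex set on which the objective is no better than its equilibrium value.

\section{Illustrative examples}\label{sec:ex}

In Sections \ref{sec:no}--\ref{sec:lsc}, both marginals have independent coordinates over time, and $J_t=\int c_t\,dP$ is linear. The last states $x_T$ and $y_T$ are uniform on $\{0,1\}$, and $D:=(x_T-y_T)^2$. A choice of the last coupling amounts to a choice of the probability $d\in[0,1]$ that $D=1$.

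\subsection{Mean-variance matching with Gaussian data}

Let $\mu$ be a random walk in Euclidean space with nondegenerate Gaussian steps. Let $\nu$ be any process in the same space for which all $\nu^t(y_{1:t})$ have finite fourth moments. For real weights $\varphi(k)$ and $\theta>0$, suppose self $t$ minimizes
\[
\mathbb E[C_t]+\theta\,\mathrm{Var}[C_t],\qquad C_t=\sum_{k=t+1}^T\varphi(k-t)\,|x_k-y_k|^2 .
\]
This is a continuous version of \citet[Section 5.1]{BH}, with general discounting. Theorem \ref{thm:dom} applies with $h_t=(C_t,C_t^2)$, $\Phi_t=v_1+\theta(v_2-v_1^2)$, $I_t=\emptyset$, and a quartic envelope. An equilibrium among all bicausal couplings therefore exists for every $T$.

\subsection{Nonexistence with smooth costs}\label{sec:no}

Let $T=3$, and let $x_1$ and $y_1$ be uniform on $[0,1]$. Let $x_2=(i,\sigma)$, where $i$ equals $0$ with probability $1/3$ and $1$ with probability $2/3$, and $\sigma$ is independent of $i$ and uniform on $[0,1]$. Let $y_2=(j,\tau)$ have the same law. Fix a smooth $2$-periodic function $\chi$ that is positive on $(0,1)$ and negative on $(1,2)$. With $a:=(x_1-y_1)^2$, define
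\begin{align*}
c_0&=a+(1-i)(1-j)+ijD+(\sigma-\tau)^2,\\
c_1&=(i-j)^2+3\,ijD+(\sigma-\tau)^2,\\
c_2&=e^{-1/a}\chi(\sigma/a)\,D,
\end{align*}
where $c_2=0$ when $a=0$. All three costs are $C^\infty$.

\begin{theorem}\label{thm:no}
This problem has no equilibrium transport.
\end{theorem}

\begin{proof}
Suppose $\pi$ is an equilibrium, and let $d(z_1,z_2)$ be the choice of self $2$. For a history $z_1$ and $\gamma\in\Pi_1(z_1)$, put
\[
p=\gamma(i=j=0),\qquad q=\int ij\,d(z_1,z_2)\,\gamma(dz_2),\qquad r=\int(\sigma-\tau)^2\,\gamma(dz_2).
\]
The marginal constraints give $\gamma(i\ne j)=2/3-2p$ and $\gamma(i=j=1)=1/3+p$. Hence the cost of $\gamma$ to self $1$ is
\begin{equation}\label{eq:cost1}
2/3-2p+3q+r .
\end{equation}
Let $W(z_1)=a+p+q+r$, evaluated at $\gamma=\pi_1(z_1)$. Then $\pi_0$ minimizes the integral of $W$ over $\Pi(\Leb,\Leb)$.

\emph{Step 1: $W>0$ everywhere.} Suppose $W(z_1)=0$. Under $\pi_1(z_1)$ we have $\sigma=\tau$, and $j=0$ implies $i=1$. The law of $\sigma$ has density $2/3$ on the event $\{i=1\}$, and density $1/3$ on its subset $\{j=0\}$. It therefore has density $1/3$ on $\{i=j=1\}$. Since $q=0$, we get $d(z_1,(1,\sigma),(1,\sigma))=0$ for almost every $\sigma$. The coupling $y_2=x_2$ then costs self $1$ nothing, whereas $\pi_1(z_1)$ costs $2/3$. This contradicts \eqref{eq:eq}.

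\emph{Step 2: $W\le a+2a^2$ whenever $a=(2n)^{-2}$, $n\in\bN$.} Let $L$ and $H$ be the subsets of $[0,1]$ on which $\chi(\sigma/a)$ is positive and negative, respectively. Both have measure $1/2$, and $H=L+a$. Self $2$ must choose $d=0$ when $\sigma\in L$, and $d=1$ when $\sigma\in H$. For every $\gamma$, this gives
\[
q=\gamma(i=j=1,\ \sigma\in H)\ge\gamma(i=j=1)-\gamma(i=1,\ \sigma\in L)=p .
\]
So \eqref{eq:cost1} is at least $2/3+q+r$.

Let $\sigma_L$ and $\sigma_H$ be uniform on $L$ and $H$. Let $\sigma'$ be $\sigma_H$ or $\sigma_H-a$, according to an independent fair coin, so that $\sigma'$ is uniform on $[0,1]$. The equal mixture of the laws of
\[
\big((1,\sigma_L),(1,\sigma_L)\big),\qquad\big((1,\sigma_H),(0,\sigma')\big),\qquad\big((0,\sigma'),(1,\sigma_H)\big)
\]
belongs to $\Pi_1(z_1)$, and has $p=q=0$ and $r\le a^2$. Optimality of $\pi_1(z_1)$ therefore forces $q+r\le a^2$ for that coupling. Together with $p\le q$, this proves the bound.

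\emph{Step 3.} Divide $[0,1]$ into $2n$ equal intervals and swap them in adjacent pairs. This is a coupling in $\Pi(\Leb,\Leb)$ with $a=(2n)^{-2}$ almost surely. By Step 2, the infimum for self $0$ is zero. By Step 1, it is not attained.
\end{proof}

The example satisfies Assumption \ref{a:gen}, so the labels in Theorem \ref{thm:rand} cannot be omitted. Nor can they be replaced by an independent public signal observed before each choice. In that case one averages $d$ over the last signal, and Steps 1 and 2 hold for every value of the earlier signals.

The example also satisfies Assumption \ref{a:dom}. It falls outside Theorem \ref{thm:dom} only because $c_2$ depends on the past state $x_1$. Alternatively, let the state of each process record its own history. Both marginals are then Markov with Lipschitz kernels for $W_p$, and each cost is a smooth function of the terminal state. Now the only hypothesis that fails is Assumption \ref{a:dom}(2).

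\subsection{Markov equilibria need not exist}\label{sec:markov}

The mechanism of this example goes back to \cite{peleg}. Let $T=3$. Let $x_1$ be uniform on $\{-1,1\}$, let $y_1$ be constant, and let $x_2$ and $y_2$ be uniform on $[0,1]$. Set
\[
c_0=0,\qquad c_1=(x_2-y_2)^2+x_1D,\qquad c_2=(y_2-x_2)D .
\]
The data are Markov, and Theorem \ref{thm:dom} provides an equilibrium. In any equilibrium, $d=0$ if $y_2>x_2$, and $d=1$ if $y_2<x_2$. The couplings $y_2=x_2\pm\varepsilon\pmod 1$ show that the infimum for self $1$ is $0$ when $x_1=1$, and $-1$ when $x_1=-1$. Attainment requires the coupling $y_2=x_2$. It also requires $d=0$ almost everywhere on the diagonal in the first case, and $d=1$ in the second. Hence $\pi_2$ must depend on $x_1$.

\subsection{Lower semicontinuity is not enough}\label{sec:lsc}

Let $T=2$, let $x_1$ and $y_1$ be uniform on $[0,1]$, and set
\[
c_0=(x_1-y_1)^2+D,\qquad c_1=\big(1-2\cdot\one_{\{x_1=y_1\}}\big)D .
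\]
These costs are bounded and l.s.c. Self $1$ must choose $d=\one_{\{x_1=y_1\}}$, so self $0$ minimizes the integral of $(x_1-y_1)^2+\one_{\{x_1=y_1\}}$. This function is positive, and the couplings in Step 3 above show that the infimum is zero. No equilibrium exists, so Assumption \ref{a:obj}(3) cannot be dropped.

\appendix

\section{Proofs of results}\label{sec:proofs}

\subsection{The case of one dominated Markovian marginal}\label{sec:pf_dom}

The first lemma is a standard fact about Young measures \citep{balder}. We include its short proof.

\begin{lemma}\label{lem:stable}
Let $\cS$ and $\cY$ be Polish. Suppose $\lambda_n\to\lambda$ in $\cP(\cS\times\cY)$, and all these measures have the same marginal on $\cY$. If $f:\cS\times\cY\to[0,\infty]$ is Borel and l.s.c.\ in its first variable, then $\int f\,d\lambda\le\liminf_n\int f\,d\lambda_n$.
\end{lemma}

\begin{proof}
The functions $f_k(s,y)=k\wedge\inf_{s'}\{f(s',y)+k\,d(s,s')\}$ increase to $f$. They are $k$-Lipschitz in $s$. They are universally measurable in $y$, since their strict sublevel sets are analytic. Apply Lusin's theorem to $f_k(s,\cdot)$ for $s$ in a countable dense set. This gives a compact $L\subset\cY$, of marginal measure at least $1-\varepsilon$, such that $f_k$ is continuous on $\cS\times L$. Let $g$ be a continuous extension of this restriction with values in $[0,k]$. Then
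\[
\int f_k\,d\lambda\le\lim_n\int g\,d\lambda_n+k\varepsilon\le\liminf_n\int f\,d\lambda_n+2k\varepsilon .
\]
Let $\varepsilon\to0$ and then $k\to\infty$.
\end{proof}

To remove random tie-breaking, we use two published results. Let $\Omega$ and $\cZ$ be Polish, let $(\gamma_\omega)$ be a Borel family in $\cP(\cZ)$, and let $f_1,\dots,f_n:\Omega\times\cZ\to\R^N$ be bounded and Borel.
\begin{itemize}
\item[(P1)] Fix $\omega$ and a Borel set $A$ containing no atom of $\gamma_\omega$. For Borel weights $p_k\ge0$ with sum one, there is a Borel index $k(z)$ such that $\int_Af_{k(z)}(\omega,z)\,\gamma_\omega(dz)=\int_A\sum_kp_k(z)f_k(\omega,z)\,\gamma_\omega(dz)$ \citep{DWW}.
\item[(P2)] Let $b:\Omega\to\R^N$ be Borel. Suppose that, for each $\omega$, some Borel index $k(z)$ satisfies $\int f_{k(z)}(\omega,z)\,\gamma_\omega(dz)=b(\omega)$. Then the index can be chosen jointly Borel in $(\omega,z)$. This is the theorem of \cite{mertens} for the correspondence $\{f_1,\dots,f_n\}$.
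\end{itemize}

\begin{lemma}\label{lem:pure}
Let $\Omega$, $\cZ$, and $\cM$ be Polish. Suppose
\begin{enumerate}[label={(\arabic*)}]
\item $B\subset\Omega\times\cZ\times\cM$ is Borel, with nonempty compact sections $B(\omega,z)$;
\item $(\lambda_\omega)$ is a Borel family in $\cP(\cZ\times\cM)$ with first marginals $\gamma_\omega$, and each $\lambda_\omega$ is pure on atoms and concentrated on $\{(z,Q):Q\in B(\omega,z)\}$;
\item $g_1,\dots,g_N:\Omega\times\cZ\times\cM\to[0,\infty]$ are Borel.
\end{enumerate}
Then there is a Borel map $q$ with $q(\omega,z)\in B(\omega,z)$ everywhere and
\begin{equation}\label{eq:pure}
\int g_j(\omega,z,q(\omega,z))\,\gamma_\omega(dz)\le\int g_j(\omega,z,Q)\,\lambda_\omega(dz,dQ)\qquad\text{for all }\omega,\ j.
\end{equation}
\end{lemma}

\begin{proof}
Replace $g_j$ by zero on the Borel set of $\omega$ where the right side of \eqref{eq:pure} is infinite. All right sides are now finite, and we prove equality.

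Take $\kappa(\omega,z,u)$ as in (F3). Wherever $\kappa\notin B(\omega,z)$, replace it by a fixed Borel selection of $B$. This does not change the represented laws. Put
\[
f(\omega,z,u)=\big(g_j(\omega,z,\kappa(\omega,z,u))\big)_{j\le N},\qquad\bar f(\omega,z)=\int_0^1f(\omega,z,u)\,du .
\]
The Borel set $R=\{\bar f\in\R^N\}$ has sections of full $\gamma_\omega$-measure. Off $R$, let $q$ be the fixed selection. On the Borel set $R^a=\{(\omega,z):\gamma_\omega(\{z\})>0\}$, the map $\kappa(\omega,z,\cdot)$ is almost everywhere constant. There, let $q$ be this constant.

Fix $(\omega,z)\in R$. We claim that, for $\Leb^{\bN}$-almost every sequence $(u_k)$, all vectors $f(\omega,z,u_k)$ are finite and their convex hull contains $\bar f(\omega,z)$. Indeed, these vectors almost surely form a dense subset of the support of the law of $f(\omega,z,\cdot)$. The mean lies in the relative interior of the closed convex hull of the support, and a convex subset of $\R^N$ contains the relative interior of its closure.

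The property just claimed is a Borel condition on $(\omega,z,(u_k))$. By (F2), there are Borel maps $u_k(\omega,z)$ that satisfy it throughout $R$. Put $f_k(\omega,z)=f(\omega,z,u_k(\omega,z))$. Partition $R\setminus R^a$ into countably many Borel sets $A$, on each of which, for some $n$, the functions $f_1,\dots,f_n$ are bounded and their convex hull contains $\bar f$. The convex weights can be chosen Borel by (F2).

Apply (P1) and (P2) to $\one_Af_1,\dots,\one_Af_n$. We obtain a Borel index $k(\omega,z)$ on $A$ with
\[
\int\one_A\,f_{k(\omega,z)}\,d\gamma_\omega=\int\one_A\,\bar f\,d\gamma_\omega\qquad\text{for all }\omega .
\]
On $A$, set $q(\omega,z)=\kappa(\omega,z,u_{k(\omega,z)}(\omega,z))$. Summing over the sets $A$ and $R^a$ gives equality in \eqref{eq:pure}.
\end{proof}

\paragraph{Choice of topologies.}
Assume the hypotheses of Theorem \ref{thm:dom}. If $\mu_t$ is dominated, then $x\mapsto\mu_t(x)$ takes values in the separable space $L^1(\rho_{t+1})$. This map is Borel, because total variation distances can be computed on a countable generating algebra. By (F1), we refine the topology of each $\cX_t$, $1\le t\le T-1$, so that
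\begin{itemize}
\item $\mu_t$ is continuous in total variation, or weakly continuous if $t=T-1$ and $\mu_t$ is not dominated;
\item $\bar a_t$ is continuous;
\item every atom of $\rho_t$ is an isolated point, and $\cX_t$ is discrete if it is countable.
\end{itemize}
For the rest of this subsection, all products and weak topologies are built from these topologies. Assumption \ref{a:obj} is preserved. The recursion \eqref{eq:rec} and the notion of equilibrium are unchanged, since they involve only Borel structures. By the Markov property, $\|\mu^t(x)-\mu^t(x')\|=\|\mu_t(x)-\mu_t(x')\|$, and $\mu^{T-1}=\mu_{T-1}$. Hence $\mu^t$ is weakly continuous in all cases.

In the next two lemmas, $x$ denotes a point of $\cX_t$ and $y$ a point of $\cY_{1:t}$. For $P\in\Pi^t(x,y)$, write $v(x,y,P)$ for the vector integral in \eqref{eq:obj}. The marginal constraints give
\begin{equation}\label{eq:env}
\int w_t\,dP=\bar a_t(x)+\bar b_t(y),
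\end{equation}
which is finite, continuous in $x$, and independent of $P$.

\begin{lemma}\label{lem:J}
Let $x_n\to x$, $P_n\in\Pi^t(x_n,y)$, and $P_n\to P$ weakly. Then
\begin{itemize}
\item[(a)] $J_t(x,y;P)\le\liminf_nJ_t(x_n,y;P_n)$;
\item[(b)] if $\cX_t$ is uncountable, and either $\|P_n-P\|\to0$ or $I_t=\emptyset$, then $J_t(x_n,y;P_n)\to J_t(x,y;P)$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $P\in\Pi^t(x,y)$. Put $v^n=v(x_n,y,P_n)$ and $v=v(x,y,P)$. The measures $\delta_{x_n}\times P_n$ converge to $\delta_x\times P$ and share the marginal $\nu^t(y)$. Apply Lemma \ref{lem:stable} to $w_t+h^i_t$, and also to $w_t-h^i_t$ when $i\notin I_t$. By \eqref{eq:env}, we get $\liminf_nv^n_i\ge v_i$ for all $i$, and $v^n_i\to v_i$ for $i\notin I_t$. For $i\in I_t$, replace $v^n_i$ by $v^n_i\wedge v_i$. This does not increase $\Phi_t$, and the new vectors converge to $v$. Lower semicontinuity of $\Phi_t$ gives (a).

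For (b), Assumption \ref{a:obj}(3) shows that it suffices to prove $v^n\to v$. We have done so when $I_t=\emptyset$. Suppose $\|P_n-P\|\to0$. Let $g_n$ and $g$ be $w_t\pm h^i_t$, as functions of $z_{t+1:T}$, at the states $(x_n,y)$ and $(x,y)$. Then $g_n\ge0$ and $g_n\to g$ pointwise. For every $k$,
\[
\liminf_n\int g_n\,dP_n\ge\lim_n\int(g_n\wedge k)\,dP_n=\int(g\wedge k)\,dP .
\]
Letting $k\to\infty$ and using \eqref{eq:env} with both signs gives $v^n_i\to v_i$.
\end{proof}

\begin{lemma}\label{lem:back}
For each $t\le T$, the correspondence $F_t$ has a Borel graph and nonempty compact values contained in $\Pi^t$. For each $y$, the graph of $F_t(\cdot,y)$ is closed. For $t<T$, the function $V_t$ is Borel, and there is a Borel map $\ell_t$ on the graph of $F_t$ such that
\[
\ell_t(s_t,P)\in\Lambda_t(s_t),\qquad\beta(\ell_t(s_t,P))=P .
\]
\end{lemma}

\begin{proof}
The case $t=T$ is trivial. Assume the assertions for $t+1$. Conditions (a) and (b) in the definition of $\Lambda_t$ give $\beta(\Lambda_t(s_t))\subset\Pi^t(s_t)$. The product coupling, together with a Borel selection of $F_{t+1}$, shows that $\Lambda_t(s_t)$ is nonempty.

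\emph{Step 1: if $x_n\to x$ and $\lambda_n\in\Lambda_t(x_n,y)$, then a subsequence converges to an element of $\Lambda_t(x,y)$.}
The barycenters are tight. By (F4), we may assume that $\lambda_n\to\lambda$. Condition (a) passes to the limit. All the measures have marginal $\nu_t(y)$ on $\cY_{t+1}$, so Lemma \ref{lem:stable} applies with $\cS=\cX_{t+1}\times\cM_{t+1}$. By induction, the indicator of $\{Q\notin F_{t+1}(x_{t+1},y,y_{t+1})\}$ is Borel, and l.s.c.\ in $(x_{t+1},Q)$. This gives (b) for $\lambda$.

Condition (c) is void when $t=T-1$. Otherwise, let $z=(x',y')$ satisfy $\lambda(\{z\}\times\cM_{t+1})>0$. Then $x'$ is an atom of $\rho_{t+1}$, and hence is isolated. For bounded continuous $g$, the function $\one_{\{z_{t+1}=z\}}\,g(Q)$ is therefore continuous in $(x_{t+1},Q)$. Apply Lemma \ref{lem:stable} to this function and its negative, after adding a constant. We find that $\lambda_n(\{z\}\times\cdot)\to\lambda(\{z\}\times\cdot)$ weakly. The Dirac masses form a closed set, so the limit is a multiple of a Dirac mass.

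\emph{Step 2: attainment and measurability.}
By Step 1, $\Lambda_t(s_t)$ is compact. By Lemma \ref{lem:J}(a), the function $\lambda\mapsto J_t(s_t;\beta(\lambda))$ is l.s.c.\ on it. So the set of minimizers is nonempty and compact, and so is $F_t(s_t)$.

Condition (c) is equivalent to $(\lambda\times\lambda)\{z=z',\,Q\ne Q'\}=0$. By (F3), the graph of $\Lambda_t$ is therefore Borel, and $J_t(s_t;\beta(\lambda))$ is Borel on it. For $r\in\R$, the set $\{V_t\le r\}$ is the projection of
\[
\{(s_t,\lambda):\lambda\in\Lambda_t(s_t),\ J_t(s_t;\beta(\lambda))\le r\},
\]
a Borel set with compact sections. Hence $V_t$ is Borel by (F2). Likewise,
\[
\{(s_t,P,\lambda):\lambda\in\Lambda_t(s_t),\ \beta(\lambda)=P,\ J_t(s_t;P)=V_t(s_t)\}
\]
is Borel with compact sections over $(s_t,P)$. Its projection is the graph of $F_t$. By (F2), this graph is Borel and $\ell_t$ exists.

\emph{Step 3: if $x_n\to x$, then $\limsup_nV_t(x_n,y)\le V_t(x,y)$.}
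If $\cX_t$ is countable, the sequence is eventually constant. So let $\cX_t$ be uncountable, and take a minimizer $\lambda\in\Lambda_t(x,y)$.

Suppose first that $\mu_t$ is dominated. Put $\alpha=\mu_t(x)$ and $\alpha_n=\mu_t(x_n)$. Let $r_n:\cX_{t+1}\to[0,1]$ be a density of $\alpha\wedge\alpha_n$ with respect to $\alpha$. Then $\varepsilon_n:=1-\int r_n\,d\alpha\to0$. The measure $r_n\lambda$ has marginal $\alpha\wedge\alpha_n$ on $\cX_{t+1}$, and some marginal $\nu'_n\le\nu_t(y)$ on $\cY_{t+1}$. Couple the missing masses by
\[
\gamma_n=\varepsilon_n^{-1}\,(\alpha_n-\alpha\wedge\alpha_n)\times(\nu_t(y)-\nu'_n),
\]
with $\gamma_n=0$ if $\varepsilon_n=0$. Choose a Borel selection $q(z_{t+1})\in F_{t+1}(x_{t+1},y,y_{t+1})$. Modify it at the countably many atoms of the law of $z_{t+1}$ under $\lambda$, so that $\lambda(\{z\}\times\cdot)$ is a multiple of $\delta_{q(z)}$ for every $z$. Then
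\[
\lambda_n:=r_n\lambda+\gamma_n(dz)\,\delta_{q(z)}(dQ)
\]
belongs to $\Lambda_t(x_n,y)$, and $\|\beta(\lambda_n)-\beta(\lambda)\|\le2\varepsilon_n$. By Lemma \ref{lem:J}(b),
\[
V_t(x_n,y)\le J_t(x_n,y;\beta(\lambda_n))\to V_t(x,y).
\]

In the remaining case, $t=T-1$ and $I_t=\emptyset$, and $\Lambda_t$ is identified with $\Pi_t$. Weak continuity gives couplings of $\mu_t(x_n)$ and $\mu_t(x)$ under which the distance between the two coordinates tends to zero in probability. Gluing them to $\lambda$ produces $\lambda_n\in\Pi_t(x_n,y)$ with $\lambda_n\to\lambda$ weakly. Lemma \ref{lem:J}(b) applies again.

\emph{Step 4: closedness.}
Let $x_n\to x$ and $P_n\to P$, where $P_n=\beta(\lambda_n)$ for minimizers $\lambda_n\in\Lambda_t(x_n,y)$. By Step 1, $P=\beta(\lambda)$ for some $\lambda\in\Lambda_t(x,y)$. By Lemma \ref{lem:J}(a) and Step 3,
\[
J_t(x,y;P)\le\liminf_nV_t(x_n,y)\le V_t(x,y).
\]
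Thus $P\in F_t(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Part (a) is contained in Lemma \ref{lem:back}. For (b), let $\cG$ be the finite family of nonnegative Borel functions on $\cZ_{1:T}$ given by
\[
w_r+h^i_r\quad(0\le r<T,\ 1\le i\le m),\qquad w_r-h^i_r\quad(0\le r<T,\ i\notin I_r).
\]

We construct $\pi_t$, together with Borel maps $Q_t(z_{1:t})\in F_t(s_t)$, forward in time. Choose any $Q_0\in F_0$. Given $Q_t$, put $\lambda_{z_{1:t}}=\ell_t(s_t,Q_t(z_{1:t}))$, and let $\pi_t(z_{1:t})$ be its marginal on $\cZ_{t+1}$. Apply Lemma \ref{lem:pure} with $\Omega=\cZ_{1:t}$, the sections $F_{t+1}(s_{t+1})$, and the functions $\int g(z_{1:t+1},\cdot)\,dQ$ for $g\in\cG$. This gives a Borel map $Q_{t+1}(z_{1:t+1})\in F_{t+1}(s_{t+1})$ such that
\[
\int g(z_{1:t},\cdot)\,d\big[\pi_t(z_{1:t})\otimes Q_{t+1}(z_{1:t},\cdot)\big]\le\int g(z_{1:t},\cdot)\,dQ_t(z_{1:t})
\]
for all histories and all $g\in\cG$.

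Since $P^\pi_T=Q_T$, backward induction yields
\[
\int g(z_{1:t},\cdot)\,dP^\pi_t(z_{1:t})\le\int g(z_{1:t},\cdot)\,dQ_t(z_{1:t}),\qquad g\in\cG .
\]
Use the functions with $r=t$ and subtract \eqref{eq:env}. The integral of $h^i_t$ under $P^\pi_t$ is at most its integral under $Q_t$, with equality for $i\notin I_t$. By monotonicity of $\Phi_t$,
\begin{equation}\label{eq:upper}
J_t\big(s_t;P^\pi_t(z_{1:t})\big)\le J_t\big(s_t;Q_t(z_{1:t})\big)=V_t(s_t).
\end{equation}

Finally, we prove by backward induction that $P^\pi_t(z_{1:t})\in F_t(s_t)$ everywhere. This is trivial for $t=T$. Suppose it holds at time $t+1$. For every $\gamma\in\Pi_t(z_{1:t})$, the measure $\gamma(dz)\,\delta_{P^\pi_{t+1}(z_{1:t},z)}(dQ)$ belongs to $\Lambda_t(s_t)$. Therefore
\begin{equation}\label{eq:lower}
J_t\big(s_t;\gamma\otimes P^\pi_{t+1}(z_{1:t},\cdot)\big)\ge V_t(s_t).
\end{equation}
By \eqref{eq:upper}, the choice $\gamma=\pi_t(z_{1:t})$ gives a minimizer in \eqref{eq:rec}, which completes the induction. Inequalities \eqref{eq:upper} and \eqref{eq:lower} together give \eqref{eq:eq}.
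\end{proof}

\subsection{The general non-Markovian case}\label{sec:pf_rand}

We first work under the following condition, and remove it at the end.
\begin{itemize}
\item[(C)] The kernels $\mu_t$ and $\nu_t$ are weakly continuous. Each $J_t$ is real-valued and continuous on $\{(z_{1:t},P):P\in\Pi^t(z_{1:t})\}$, with the weak topology in $P$.
\end{itemize}
Under (C), the concatenations $\mu^t$ and $\nu^t$ are weakly continuous. Hence $\Pi^t$ has a closed graph, and $\bigcup_n\Pi^t(\omega_n)$ is tight for every convergent sequence of histories $\omega_n\in\cZ_{1:t}$.

Fix $t<T$, and embed $\cZ_{t+1:T}$ homeomorphically in a compact metric space. Choose a sequence $(f_j)_{j\ge1}$ that is uniformly dense among the continuous $[0,1]$-valued functions on that space, and in which each term occurs infinitely often. By the Hahn--Banach theorem, for every nonempty compact convex $K\subset\cM_t$ and every $P\in\cM_t$,
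\begin{equation}\label{eq:sep}
\int f_j\,dP\ge\min_{P'\in K}\int f_j\,dP'-\frac1j\ \text{ for all }j\quad\Longrightarrow\quad P\in K .
\end{equation}

We define sets $E_t(\omega)\subset\Pi^t(\omega)$ backward in time, starting from $E_T\equiv\cM_T$. Suppose $E_{t+1}$ has nonempty values and a closed graph. Let $\Xi=[-1,1]^{\bN}$. For $\omega\in\cZ_{1:t}$ and $e=(x,\xi,y,\eta)\in\cX_{t+1}\times\Xi\times\cY_{t+1}\times\Xi$, put
\[
\Gamma(\omega,e):=\Big\{Q\in E_{t+1}(\omega,x,y):\int f_j(x,y,\cdot)\,dQ\ge\xi_j+\eta_j\text{ for all }j\Big\}.
\]
This correspondence has a closed graph and compact values. By the tightness noted above, the set $\{(\omega,e):\Gamma(\omega,e)\ne\emptyset\}$ is also closed.

For a probability measure $\lambda(de,dQ)$, let $\lambda^X$ and $\lambda^Y$ be the laws of $(x,\xi)$ and $(y,\eta)$. A \emph{certificate} at $\omega$ is a pair $(\lambda,K)$, with $K\subset\Pi^t(\omega)$ nonempty, compact, and convex, such that
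\begin{enumerate}[label={(C\arabic*)}]
\item under $\lambda$, the law of $(x,y)$ belongs to $\Pi_t(\omega)$, and $Q\in\Gamma(\omega,e)$ almost surely;
\item $\Gamma(\omega,e)\ne\emptyset$ for $(\lambda^X\times\lambda^Y)$-almost every $e$;
\item $\int(\xi_j+\eta_j)\,d\lambda\ge\min_{P\in K}\int f_j\,dP-1/j$ for all $j$;
\item $J_t(\omega;\beta(\lambda))\le J_t(\omega;P)$ for all $P\in K$.
\end{enumerate}
Condition (C1) implies $\beta(\lambda)\in\Pi^t(\omega)$. Define
\[
E_t(\omega):=\{\beta(\lambda):(\lambda,K)\text{ is a certificate at }\omega\}.
\]
The nonempty compact subsets of $\cM_t$ form a Polish space under the Hausdorff metric.

\begin{lemma}\label{lem:cert}
Under (C), each $E_t$ has nonempty values and a closed graph. For $t<T$, there is a Borel map that assigns to each $(\omega,P)$ in this graph a certificate $(\lambda,K)$ at $\omega$ with $\beta(\lambda)=P$.
\end{lemma}

\begin{proof}
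We argue by backward induction.

\emph{Step 1: a certificate exists at every $\omega$.}
Let $\Lambda$ be the set of probability measures $\lambda_0(dz,dQ)$ whose first marginal lies in $\Pi_t(\omega)$ and under which $Q\in E_{t+1}(\omega,z)$ almost surely. This set is nonempty by (F2), convex, closed, and tight by (F4). Put $K=\beta(\Lambda)$, and let $\lambda_0$ minimize $J_t(\omega;\beta(\cdot))$ over $\Lambda$. Define
\[
k_j(z):=\min_{Q\in E_{t+1}(\omega,z)}\int f_j(z,\cdot)\,dQ\in[0,1].
\]
The closed graph and tightness show that $k_j$ is l.s.c. By (F2), the minimum is attained by a Borel selection. Hence
\[
\min_{P\in K}\int f_j\,dP=\min_{\gamma\in\Pi_t(\omega)}\int k_j\,d\gamma .
\]
By Kantorovich duality \citep[Theorem 5.10(i)]{villani}, there are bounded continuous $\phi_j$ and $\psi_j$ with $\phi_j(x)+\psi_j(y)\le k_j(x,y)$ everywhere and
\[
\int\phi_j\,d\mu_t+\int\psi_j\,d\nu_t\ge\min_{P\in K}\int f_j\,dP-\frac1j ,
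\]
where the kernels are evaluated at $\omega$. Normalize $\sup\phi_j=0$, which gives $\psi_j\le1$. Then replace $\psi_j$ by $\psi_j\vee0$ and $\phi_j$ by $\phi_j\vee(-1)$. Both inequalities persist because $k_j\ge0$, and both potentials now take values in $[-1,1]$.

Obtain $\lambda$ from $\lambda_0$ by adjoining the coordinates $\xi=(\phi_j(x))_j$ and $\eta=(\psi_j(y))_j$. For every $e$ of this form, $\Gamma(\omega,e)=E_{t+1}(\omega,x,y)$. So (C1) and (C2) hold. Conditions (C3) and (C4) hold by the choice of the potentials and of $\lambda_0$.

\emph{Step 2: compactness.}
Let $\omega_n\to\omega$, and let $(\lambda_n,K_n)$ be certificates at $\omega_n$. The sets $K_n$ lie in a common compact subset of $\cM_t$. The measures $\lambda_n$ are tight, by (F4) and compactness of $\Xi$. Along a subsequence, $(\lambda_n,K_n)\to(\lambda,K)$, where $K\subset\Pi^t(\omega)$ is nonempty, compact, and convex.

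The marginal constraint in (C1) passes to the limit. The rest of (C1), and (C2), follow from the portmanteau theorem. One applies it to $\delta_{\omega_n}\times\lambda_n$ and the graph of $\Gamma$, and to $\delta_{\omega_n}\times\lambda_n^X\times\lambda_n^Y$ and the closed set $\{\Gamma\ne\emptyset\}$. Both sides of (C3) are continuous in $(\lambda,K)$. Every $P\in K$ is a limit of points $P_n\in K_n$, so (C4) follows from continuity of $J_t$. Thus $(\lambda,K)$ is a certificate at $\omega$.

It follows that $E_t$ has a closed graph. Moreover, the set of $(\omega,P,\lambda,K)$ such that $(\lambda,K)$ is a certificate at $\omega$ with $\beta(\lambda)=P$ is closed, with compact sections over $(\omega,P)$. The Borel map is given by (F2).
\end{proof}

\begin{lemma}\label{lem:forward}
Under (C), a randomized equilibrium transport exists.
\end{lemma}

\begin{proof}
Use a measure-preserving Borel isomorphism \citep[Theorem 17.41]{kechris} to identify the label $u$ with a pair $(u',u'')$ of independent uniform variables. Write $\hat\omega$ for a labelled history and $\omega$ for its unlabelled part. We construct $\pi_t(\hat\omega)$, together with Borel maps $Q_t(\hat\omega)\in E_t(\omega)$, forward in time. Start with any $Q_0\in E_0$.

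\emph{Step 1: construction.}
Let $(\lambda,K)$ be the certificate that Lemma \ref{lem:cert} assigns to $(\omega,Q_t(\hat\omega))$. By (F3), there are maps $A$, $B$, and $\kappa$, jointly Borel in $\hat\omega$ and their displayed arguments, such that
\begin{itemize}
\item $(x,A(x,u'))$ has law $\lambda^X$ under $\mu_t\times\Leb$;
\item $(y,B(y,v))$ has law $\lambda^Y$ under $\nu_t\times\Leb$;
\item $(e,\kappa(e,u''))$ has law $\lambda$ when $e$ has its marginal law under $\lambda$ and $u''$ is an independent uniform variable.
\end{itemize}
Using (F2), modify $\kappa$ where necessary so that $\kappa(e,u'')\in\Gamma(\omega,e)$ whenever this set is nonempty, and $\kappa(e,u'')\in E_{t+1}(\omega,x,y)$ always. By (C1), the third property is preserved. Define
\[
Q_{t+1}(\hat\omega,x,u,y,v):=\kappa\big((x,A(x,u'),y,B(y,v)),\,u''\big).
\]

Let $\pi_t(\hat\omega)$ be the law of $(x,u,y,v)$ in the following experiment. First draw $e=(x,\xi,y,\eta)$ from $\lambda$. Next draw $u'$ from its conditional law under $\mu_t\times\Leb$ given $(x,A(x,u'))=(x,\xi)$, and draw $v$ in the same way given $(y,\eta)$. Finally, draw an independent uniform $u''$. By (F3), $\pi_t$ is Borel. It is a coupling of the labelled transitions. In the experiment, $\xi=A(x,u')$ and $\eta=B(y,v)$ almost surely, so $(e,Q_{t+1})$ has law $\lambda$.

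\emph{Step 2: verification.}
For a coupling $\gamma$ of the labelled transitions at $\hat\omega$, put
\[
P_\gamma:=\int\big(\delta_{(x,y)}\times Q_{t+1}(\hat\omega,x,u,y,v)\big)\,d\gamma .
\]
By Step 1, $P_{\pi_t(\hat\omega)}=\beta(\lambda)=Q_t(\hat\omega)$. Backward induction shows that, at every labelled history, $Q_t$ is the law of the unlabelled future under $\pi$. Consequently, $P_\gamma$ is that law after a deviation to $\gamma$.

Under any $\gamma$, the pairs $(x,A(x,u'))$ and $(y,B(y,v))$ have laws $\lambda^X$ and $\lambda^Y$. So $e=(x,A,y,B)$ lies almost surely in the product of their supports, which is the support of $\lambda^X\times\lambda^Y$. By (C2), the closed set $\{e:\Gamma(\omega,e)\ne\emptyset\}$ contains this support. Hence $Q_{t+1}\in\Gamma(\omega,e)$ holds $\gamma$-almost surely, and
\[
\int f_j\,dP_\gamma\ge\int(A_j+B_j)\,d\gamma=\int(\xi_j+\eta_j)\,d\lambda\qquad\text{for all }j .
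\]
By (C3) and \eqref{eq:sep}, $P_\gamma\in K$. Now (C4) gives $J_t(\omega;Q_t(\hat\omega))\le J_t(\omega;P_\gamma)$, which is \eqref{eq:eq} for the labelled problem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
We reduce to (C) by including the next transition law in the state, as in the nested distributions of \cite{pflug} and the information process of \cite{bartl}. Set
\[
\tilde\cX_T=\cX_T,\qquad\tilde\cX_t=\cX_t\times\cP_p(\tilde\cX_{t+1})\quad(1\le t<T),
\]
with the metric $(d^p+W_p^p)^{1/p}$. These spaces are Polish. At a state $(x_t,\alpha)$, let the next transition $\tilde\mu_t$ be $\alpha$. This kernel is continuous.

Fix points $\bar x_t\in\cX_t$, and put $o_T=\bar x_T$ and $o_t=(\bar x_t,\delta_{o_{t+1}})$. Backward induction gives
\begin{equation}\label{eq:moment}
\int\sum_{k>t}d(x_k,\bar x_k)^p\,d\tilde\mu^t(x_t,\alpha)=W_p(\alpha,\delta_{o_{t+1}})^p .
\end{equation}
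Lift the original histories by the maps
\[
\iota_T(x_{1:T})=x_T,\qquad\iota_t(x_{1:t})=\big(x_t,\ \iota_{t+1}(x_{1:t},\cdot)_*\,\mu_t(x_{1:t})\big),
\]
and let $\tilde\mu_0=(\iota_1)_*\mu_0$. By the same induction, the $p$-th moment about $o_{t+1}$ of the pushforward at time $t$ equals the $p$-th moment of $\mu^t(x_{1:t})$ about $\bar x_{t+1:T}$. It is finite by Assumption \ref{a:gen}(1). Thus the maps $\iota_t$ are well defined, and they are Borel by (F3). Make the same construction for $\nu$. Define $\tilde J_t$ by dropping the added coordinates and applying $J_t$.

The new problem satisfies (C). Indeed, take a convergent sequence of new histories and a weakly convergent sequence of couplings of the corresponding futures. After the added coordinates are dropped, the laws still converge weakly. Their $p$-th moments converge to that of the limit, by \eqref{eq:moment} and its analogue for $\nu$. They therefore converge in $W_p$ \citep[Chapter 6]{villani}, and Assumption \ref{a:gen}(2) applies. Lemma \ref{lem:forward} gives a randomized equilibrium $\tilde\pi$ of the new problem.

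At a labelled history of the original problem, define $\pi_t$ by evaluating $\tilde\pi_t$ at the lifted history and dropping the added coordinates. At a lifted history, each of the two new transitions is concentrated on lifts. Dropping coordinates is therefore a bijection between the couplings of the labelled transitions in the two problems. Under any such coupling, the next history is almost surely a lift as well. By backward induction, corresponding couplings, followed by $\tilde\pi$ and $\pi$ respectively, give the same law of $z_{t+1:T}$. Hence \eqref{eq:eq} for $\tilde\pi$ implies \eqref{eq:eq} for $\pi$.

Finally, under $\pi$, the conditional law of $z_{t+1}$ given the labelled history belongs to $\Pi_t(z_{1:t})$. Averaging over the labels shows that its conditional law given $z_{1:t}$ does too. The law of $z_{1:T}$ is therefore a bicausal coupling of $\mu$ and $\nu$.
\end{proof}

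\end{document}
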